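\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}

\def\PROB{{\mathbb P}}
\def\EXP{{\mathbb E}}
\def\IND{{\mathbb I}}
\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\t{\intercal}
\def\A{{\mathbf A}}
\def\bV{{\mathbf V}}
\def\ba{{\mathbf a}}
\def\be{{\mathbf e}}
\def\bu{{\mathbf u}}
\def\bv{{\mathbf v}}
\def\bx{{\mathbf x}}
\def\bz{{\mathbf z}}

\begin{document}
\begin{titlepage}
\title{Robustness of aggregated classifiers for weak observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\thispagestyle{empty}

\begin{abstract}
We ask how much distortion of the class densities can be tolerated by a
classifier that adds up elementary utilities over repeated observations.
Let $M$ nominal densities have pairwise $L_1$ distances at least $2\Delta$,
and let the area between their upper and lower envelopes be at most $R\Delta$.
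We show that there are utilities whose error probabilities decrease
exponentially under every distortion smaller than
\[
\frac{\Delta}{28\sqrt{\log M\,\log(1+R^2/\log M)}},
\]
and that for all $2\le R\le M$ this is best possible up to a constant factor.
A prototype classifier has the optimal order for $R\le\sqrt{\log M}$, while for
large $R$ no linear transformation of the features makes it optimal.
If the nominal densities have bounded $\chi^2$-divergence from a common density,
then distortions of order $\Delta/\sqrt{\log M\log(2/\Delta)}$ are tolerated.
\end{abstract}
\end{titlepage}

\section{Introduction}

Let the label $Y$ take the values $1,\dots,M$, and suppose that, given $Y$, the
observations $\bV_1,\dots,\bV_t$ are independent and identically distributed.
Afser, Gy\"orfi and Walk \cite{AGW} choose elementary utility functions
$h_1,\dots,h_M$ with finite expectations and decide by the aggregated classifier
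\begin{align}
\label{agg}
\widehat g(\bV_1,\dots,\bV_t)=\mathop{\rm arg\,max}_j\sum_{i=1}^t h_j(\bV_i),
\end{align}
where ties go to the smallest label. Maximum likelihood, the plurality vote of an
elementary classifier and prototype classification are all of this form.

One of their models is robust detection. Distinct nominal densities
$f^{(1)},\dots,f^{(M)}$ with respect to a measure $\lambda$ are given, and under
$Y=j$ the true density $f$ is only known to be close to $f^{(j)}$ in the $L_1$
norm $\|\cdot\|$. Put
\[
\Delta=\frac12\min_{j\ne\ell}\|f^{(j)}-f^{(\ell)}\|.
\]
We say that a classifier \emph{tolerates} the radius $r$ if, for every $j$ and
every density $f$ with $\|f-f^{(j)}\|<r$, its conditional error probability tends
to zero as $t\to\infty$. No classifier tolerates more than $\Delta$. The minimum
distance rule of Devroye, Gy\"orfi and Lugosi \cite{DGL} tolerates $\Delta$, but
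it is not of the form (\ref{agg}). In \cite{AGW} it is followed by two simpler,
aggregated rules, for which no radius is given. Thus it is natural to ask
what radius the best aggregated classifier tolerates.

Repetition is needed when a single observation is weak, that is, when the nominal
densities overlap heavily, and we want to know how the answer depends on this
overlap. Define the \emph{spread}
\[
S=\int\Big(\max_j f^{(j)}-\min_j f^{(j)}\Big)d\lambda .
\]
One has $2\Delta\le S\le M(1-P_e^*)$, where $P_e^*$ is the Bayes error probability
for one undistorted observation and equiprobable labels. With natural logarithms,
set
\[
\kappa(M,R)=\sqrt{\log M\,\log\Big(1+\frac{R^2}{\log M}\Big)}.
\]
Our main result is that for $2\le R\le M$, in the worst case over families of at
most $M$ densities with $S\le R\Delta$, the fraction of $\Delta$ tolerated by the
best aggregated classifier is of the exact order $1/\kappa(M,R)$. The loss
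$\kappa(M,R)$ is of order $R$ up to $R=\sqrt{\log M}$. There its growth almost
stops: for $R\ge\log M$ it is of order $\sqrt{\log M\log R}$.

Section 2 contains the main step, a separation theorem for linear classifiers.
Section 3 compares it with prototype classification. In Section 4 we derive
exponential error bounds for distorted densities, and in Section 5 we construct
nominal densities for which the radius cannot be improved.

\section{Robust linear classification}
\label{Lin}

Consider at least two and at most $M$ prototype vectors $\bx_j\in\R^d$, and put
$s_i=\max_j x_{j,i}-\min_j x_{j,i}$. Assume that, for some $\Delta>0$,
\begin{align}
\label{ass}
\|\bx_j-\bx_\ell\|_1\ge2\Delta\quad(j\ne\ell),
\qquad S:=\sum_{i=1}^d s_i\le R\Delta .
\end{align}
Coordinates with $s_i=0$ can be ignored, so let all $s_i$ be positive.
If the utilities are affine, then (\ref{agg}) depends on the sample mean only.
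It is consistent for all class means within $\ell_1$ distance $r$ of the
prototypes, provided that
\begin{align}
\label{sep}
h_j(\bz)>h_\ell(\bz)\quad\mbox{whenever }\|\bz-\bx_j\|_1\le r\mbox{ and }\ell\ne j.
\end{align}
This is piecewise-linear separability in the sense of Bennett and Mangasarian
\cite{BM}. It suffices to impose it at the $2d$ vertices of each ball, so a
solution, if there is one, is found by linear programming.

We show that a solution exists by viewing the dual program as a Markov chain.
The resulting problem is related to the localization of electrical flows.
For a network with $M$ vertices, Schild, Rao and Srivastava \cite{SRS} bounded the
norm of the entrywise absolute transfer current matrix by $O(\log^2M)$, and
Gurel-Gurevich, Nachmias and Sachdeva \cite{GNS} improved this to $2\log M$.
From the latter work we borrow the idea of bounding the accumulated Fisher
information of the chain by its entropy, see (\ref{J}) below. To get below the
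order $\log M$, we let the distortion and its absolute value evolve together and
apply two further convexity estimates to this pair.

\begin{theorem}
\label{main}
Assume (\ref{ass}), and put
\[
K=\left\lceil\log_2\Big(1+\frac{R^2}{\log M}\Big)\right\rceil,
\qquad
r=\frac{\Delta}{16\sqrt{K\log M}}.
\]
Then there are affine functions $h_j$ satisfying (\ref{sep}).
\end{theorem}

\begin{proof}
\emph{Duality.}
Consider the convex hull of the matrices $(\be_j-\be_\ell)(\bz^\t,1)$, where
$j\ne\ell$, $\|\bz-\bx_j\|_1\le r$, and the $\be_j$ are the unit vectors indexed by
the labels. This set is compact. If it does not contain zero, then some linear
functional is positive on it, and the rows of that functional are the required
$h_j$. Suppose that it contains zero. Since balls are convex, there are a random
pair $(a,b)$ of distinct labels and vectors $\bu_{j\ell}$ with
$\|\bu_{j\ell}\|_1\le r$ such that, for every real function $\phi$ of the label,
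\begin{align}
\label{dual}
\EXP\{\phi_a-\phi_b\}=0,\qquad \EXP\{(\phi_a-\phi_b)(\bx_a+\bu_{ab})\}=0.
\end{align}
We prove that $\EXP\|\bx_a-\bx_b\|_1<2\Delta$, which contradicts (\ref{ass}).

By the first identity, $a$ and $b$ have the same distribution $\pi$. Hence every
connected component of the directed graph of possible pairs is strongly connected.
Conditioning on one component preserves (\ref{dual}), so we may assume that the
graph is strongly connected and that $\pi>0$. Write $\EXP\phi=\sum_j\pi_j\phi_j$
and $\langle\phi,\psi\rangle=\EXP\{\phi\psi\}$. Define an operator and its adjoint
by
\[
(L\phi)_j=\phi_j-\EXP\{\phi_a\mid b=j\},\qquad
(L^*\phi)_j=\phi_j-\EXP\{\phi_b\mid a=j\}.
\]
We treat one coordinate $i$ at a time and drop it from the notation, writing
$x_j$, $u_{j\ell}$ and $s$; the symbol $\sum_i$ sums over the coordinates. The
second identity in (\ref{dual}) becomes
\begin{align}
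\label{div}
\langle\phi,Lx\rangle=\EXP\{(\phi_b-\phi_a)u_{ab}\}.
\end{align}

\emph{Smoothing.}
Put $H=\log M$, $\tau_k=2^kH$, $Q_0=I$ and $Q_k=(I+\tau_kL)^{-1}Q_{k-1}$.
The matrix $(I+\tau_kL)^{-1}$ is a geometric mixture of the powers of the
irreducible stochastic matrix $I-L$. So it is stochastic, has positive entries and
preserves expectations, and the same is true of its adjoint.
For a convex function $\Psi$ of one or two variables, let
$D_\Psi(y,z)=\Psi(y)-\Psi(z)-\nabla\Psi(z)\cdot(y-z)$.
If $z^k=Q_kz^0$, then $z^{k-1}-z^k=\tau_kLz^k$, and convexity gives
\begin{align}
\label{diss}
\EXP\Psi(z^{k-1})-\EXP\Psi(z^k)
\ge\tau_k\EXP\{\nabla\Psi(z^k_b)\cdot(z^k_b-z^k_a)\}
=\tau_k\EXP D_\Psi(z^k_a,z^k_b).
\end{align}
For $z^k=Q_k^*z^0$ the same holds with $a$ and $b$ interchanged.

Set $x^k=Q_kx$ and $n^k=Lx^k=Q_kLx$. The values of every $x^k$ lie between
$\min x$ and $\max x$, and $x^{k-1}-x^k=\tau_kn^k$. Thus
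\begin{align}
\label{dec}
x=x^K+\sum_{k=1}^K\tau_kn^k,\qquad \tau_k|n^k|\le s.
\end{align}
Apply (\ref{diss}) with $\Psi$ the squared distance from the midpoint of the range
of $x$. This gives $\tau_K\EXP(x^K_a-x^K_b)^2\le s^2/4$. Because $\tau_K\ge R^2$,
\begin{align}
\label{T0}
\sum_i\EXP|x^K_a-x^K_b|\le\frac{S}{2\sqrt{\tau_K}}\le\frac\Delta2.
\end{align}

\emph{The entropy bound.}
For a label $v$, let $p^k=Q_k^*(\IND_{\{v\}}/\pi_v)$, so that
$(Q_k\phi)_v=\langle p^k,\phi\rangle$. These functions do not depend on the
coordinate, and their average over $v$ with weights $\pi_v$ is the constant $1$.
By (\ref{div}), $n^k_v=\EXP\{(p^k_b-p^k_a)u_{ab}\}$. Introduce the positive majorant
\[
m^k_v=\EXP\{(p^k_a+p^k_b)(|u_{ab}|+rs/S)\}.
\]
Then $m^k=Q_km^0$ and $|n^k|\le m^k$. The mean $\bar m=\EXP m^k$ does not depend on
$k$, and
\begin{align}
\label{mass}
\sum_i\EXP|n^k|\le2r,\qquad \sum_i\bar m\le4r,\qquad \bar m\ge 2rs/S.
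\end{align}
Put $J_k=\sum_i\EXP\{(n^k)^2/m^k\}$, and note that $J_0\le2r$. For $k\ge1$, the
Cauchy--Schwarz inequality yields
\[
\sum_i\frac{(n^k_v)^2}{m^k_v}
\le\sum_i\EXP\left\{\frac{(p^k_a-p^k_b)^2}{p^k_a+p^k_b}|u_{ab}|\right\}
\le r\,\EXP\frac{(p^k_a-p^k_b)^2}{p^k_a+p^k_b}.
\]
For $\Psi(y)=y\log y$ one has $D_\Psi(y,z)\ge(y-z)^2/(2(y+z))$,
$\EXP\Psi(p^0)=\log(1/\pi_v)$ and $\EXP\Psi(p^K)\ge0$. Summing (\ref{diss}) over $k$
and averaging over $v$, we get
\begin{align}
\label{J}
\sum_{k=1}^K\tau_kJ_k\le2r\sum_v\pi_v\log\frac1{\pi_v}\le2rH.
\end{align}

Put $\rho^k=n^k/m^k$. For each $k$ and $i$, let $c$ be one of $a,b$ at which $m^k$
is largest. Then
\[
|n^k_a-n^k_b|\le m^k_a|\rho^k_a-\rho^k_b|+|\rho^k_c|\,|m^k_a-m^k_b|.
\]
Let $T_1$ and $T_2$ be the results of applying $\sum_{k=1}^K\tau_k\sum_i\EXP$ to the
two terms on the right. By (\ref{dec}) and (\ref{T0}),
\begin{align}
\label{tot}
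\EXP\|\bx_a-\bx_b\|_1\le\Delta/2+T_1+T_2.
\end{align}

\emph{The term $T_1$.}
The function $\Psi(n,m)=n^2/m$ is convex for $m>0$, and
$D_\Psi((n,m),(n',m'))=m(n/m-n'/m')^2$. So (\ref{diss}) gives
\[
\tau_k\sum_i\EXP\{m^k_a(\rho^k_a-\rho^k_b)^2\}\le J_{k-1}.
\]
By (\ref{J}), $\sum_{k=1}^K\tau_kJ_{k-1}=2\sum_{k=0}^{K-1}\tau_kJ_k\le8rH$.
Using (\ref{mass}) and the Cauchy--Schwarz inequality twice, we obtain
\[
T_1\le\sum_{k=1}^K\sqrt{4r\tau_kJ_{k-1}}\le r\sqrt{32KH}<\Delta/2.
\]

\emph{The term $T_2$.}
With $\alpha=Ks/H$, take the truncated entropy
$\Psi(y)=-\int_0^y\log(1+\alpha/z)\,dz$. It satisfies
\[
\frac1{\Psi''(y)}=y+\frac{y^2}{\alpha},\qquad
0\le-\Psi(y)\le y\big(1+\log(1+\alpha/y)\big).
\]
Since $\Psi''$ decreases,
$D_\Psi(m^k_a,m^k_b)\ge\Psi''(m^k_c)(m^k_a-m^k_b)^2/2$. By (\ref{mass}),
$R^2/H\le2^K$ and $K\le2^{K-1}$,
\[
\frac{\alpha}{\bar m}\le\frac{KS}{2rH}\le\frac{8K^{3/2}R}{\sqrt H}\le3\cdot4^K,
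\]
and so $1+\log(1+\alpha/\bar m)\le4K$. Now $\EXP\Psi(m^0)\le0$, and
$\EXP\Psi(m^K)\ge\Psi(\bar m)$ by Jensen's inequality. Hence (\ref{diss}) implies
\[
\sum_{k=1}^K\tau_k\sum_i\EXP\{\Psi''(m^k_c)(m^k_a-m^k_b)^2\}
\le-2\sum_i\Psi(\bar m)\le32rK.
\]
On the other hand, $\tau_k|n^k|/\alpha\le H/K$ by (\ref{dec}). Bounding the value at
$c$ by the sum of the values at $a$ and $b$, we get from (\ref{J}) and (\ref{mass})
that
\[
\sum_{k=1}^K\tau_k\sum_i\EXP\frac{(\rho^k_c)^2}{\Psi''(m^k_c)}
\le2\sum_{k=1}^K\tau_k\sum_i\EXP\left\{\frac{(n^k)^2}{m^k}+\frac{(n^k)^2}{\alpha}\right\}
\le8rH.
\]
By the Cauchy--Schwarz inequality, $T_2\le16r\sqrt{KH}=\Delta$. Thus the right-hand
side of (\ref{tot}) is less than $2\Delta$.
\end{proof}

\section{Robust prototype classification}

The linearly transformed prototype classifier of \cite{AGW} corresponds to the
utilities
\begin{align}
\label{pr}
h_j(\bz)=-\|\A^\t(\bz-\bx_j)\|_2^2.
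\end{align}
They become affine when the common term $\|\A^\t\bz\|_2^2$ is added. We allow the
matrix $\A$ any number of columns.

\begin{prop}
\label{proto}
\textbf{a)} Under (\ref{ass}), the utilities (\ref{pr}) with
$\A={\rm diag}(s_i^{-1/2})$ satisfy (\ref{sep}) for $r=\Delta/R$.

\textbf{b)} Let $d\ge16$ be a power of two. There are $d+1$ prototypes in $\R^d$
satisfying (\ref{ass}) with $\Delta=1/4$ and $R=6\sqrt d$ such that, for every $\A$,
the utilities (\ref{pr}) violate (\ref{sep}) for $r=24\Delta/R$.
\end{prop}

\begin{proof}
\textbf{a)} Put $\bv=\bx_j-\bx_\ell$ and $\bz=\bx_j+\bu$ with $\|\bu\|_1\le r$.
Since $|v_i|\le s_i$,
\[
h_j(\bz)-h_\ell(\bz)=\sum_i\frac{v_i^2+2v_iu_i}{s_i}
\ge\frac{\|\bv\|_1^2}{S}-2\|\bu\|_1\ge\frac{4\Delta}{R}-2r>0.
\]
\textbf{b)} Here $r=d^{-1/2}$. Let $\bv_1,\dots,\bv_d$ be the columns of a Hadamard
matrix divided by $d$. Then $\|\bv_j\|_1=\|\bv_j-\bv_\ell\|_1=1$ for $j\ne\ell$, and
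$\sum_j\bv_j\bv_j^\t=I/d$. The prototypes $\bx_0=0$ and $\bx_j=\bv_j+r\be_j$ have
distances at least $1-2r\ge1/2$, and $S\le2+\sqrt d\le R\Delta$. At $\bz=r\be_j$,
condition (\ref{sep}) requires $h_0(\bz)>h_j(\bz)$, that is,
$\|\A^\t\bv_j\|_2^2>\|\A^\t\be_j\|_2^2/d$. This cannot hold for all $j$, because both
sides sum to ${\rm tr}(\A\A^\t)/d$.
\end{proof}

In example b), Theorem \ref{main} gives a radius of order $1/\log d$, while every
transformed prototype classifier fails at $1/\sqrt d$.

\section{Aggregation for nominal densities}

For two classes, robust tests based on a single sum are known: see Huber
\cite{Hub} for the clipped likelihood ratio, and Gy\"orfi and Walk \cite{GW} for a
rule that counts observations. For $M$ classes, Gopi et al.\ \cite[Section 4]{Gop}
analyse sums of modified log-likelihoods, with a view to privacy. In our notation
they obtain a radius of order $\Delta^2/\log M$ in general, and of order $\Delta^2$
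if the log-likelihood ratios to a common density are bounded. These radii are
quadratic in $\Delta$. The ones below are linear up to a logarithm.

\begin{theorem}
\label{dens}
For at most $M$ nominal densities with $S\le R\Delta$, put
$r=\Delta/(28\kappa(M,R))$. There are bounded utilities with the following
property. If $\epsilon>0$ and the density $f$ of the observations given $Y=j$
satisfies $\|f-f^{(j)}\|\le r-\epsilon$, then for all $t$,
\begin{align}
\label{exp}
\PROB\{\widehat g(\bV_1,\dots,\bV_t)\ne j\mid Y=j\}\le(M-1)e^{-t\epsilon^2/2}.
\end{align}
\end{theorem}

\begin{proof}
Let $C_1,\dots,C_N$ be the cells of the partition generated by the sets
$\{f^{(j)}>f^{(\ell)}\}$, and put $x_{j,i}=\int_{C_i}f^{(j)}d\lambda$. No difference
$f^{(j)}-f^{(\ell)}$ changes sign on a cell, so the distances are preserved. The
spread does not increase. Thus (\ref{ass}) holds in $\R^N$.

If $R^2\le\log M$, then $\kappa(M,R)\ge R\sqrt{\log2}$, so $r\le\Delta/R$ and
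Proposition \ref{proto}a applies. Otherwise $K\le3\log(1+R^2/\log M)$, and
Theorem \ref{main} applies, because $16\sqrt3<28$. In both cases we get affine
functions $\tilde h_j$ on $\R^N$ satisfying (\ref{sep}). Let $h_j$ take the value
$\tilde h_j(\be_i)$ on $C_i$.

Fix $\ell\ne j$, and let $\ba$ be the gradient of $\tilde h_j-\tilde h_\ell$. The
vector $\bz$ of cell probabilities under $f$ satisfies
$\|\bz-\bx_j\|_1\le r-\epsilon$. Therefore $\tilde h_j-\tilde h_\ell$ is positive on
the $\ell_1$ ball of radius $\epsilon$ around $\bz$, which means that
\[
\int(h_j-h_\ell)f\,d\lambda=\tilde h_j(\bz)-\tilde h_\ell(\bz)>\epsilon\|\ba\|_\infty.
\]
The values of $h_j-h_\ell$ lie in an interval of length $2\|\ba\|_\infty$. By
Hoeffding's inequality, the event $\sum_{i=1}^t(h_j-h_\ell)(\bV_i)\le0$ has
probability at most $e^{-t\epsilon^2/2}$; for $\ba=0$ it is impossible. Summing over
$\ell$ gives (\ref{exp}).
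\end{proof}

One can always take $R=M/\Delta$. This gives a radius of order at least
$\Delta/\sqrt{\log M\log(M/\Delta)}$ for arbitrary nominal densities. For weak
observations much more is true, even if the tails make the spread large.

\begin{prop}
\label{chi}
Assume that $\int(f^{(j)})^2/f_0\,d\lambda\le B$ for a density $f_0$ and all $j$.
Then the conclusion of Theorem \ref{dens} holds with
\[
r=\frac{\Delta}{600\sqrt{\log M\,\log(2B/\Delta)}}.
\]
\end{prop}

\begin{proof}
Put $\Lambda=\log(2B/\Delta)$. Since $B\ge1\ge\Delta$, we have $\Lambda\ge\log2$ and
$r\le\Delta/2$. By Markov's inequality, the function $\min\{f^{(j)},Bf_0/r\}$ is
within distance $r$ of $f^{(j)}$. These truncated functions have distances at least
$\Delta$ and spread at most $B/r$. The proof of Theorem \ref{dens} uses only such
bounds, and does not need the nominal functions to integrate to one. Apply it with
$\Delta/2$ in place of $\Delta$ and with $R=2B/(r\Delta)$. Then
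\[
\frac{R^2}{\log M}=600^2\,\frac{4B^2\Lambda}{\Delta^4}\le600^2e^{5\Lambda},
\]
so that $\kappa(M,R)^2\le25\Lambda\log M$. The radius around the truncated functions
is therefore at least $\Delta/(280\sqrt{\Lambda\log M})\ge2r$, and the triangle
inequality completes the proof.
\end{proof}

For example, for shifts of the standard normal density by vectors in the Euclidean
unit ball, one can take $B=e$ in every dimension.

\section{Unfavorable nominal densities}

It is classical that the $L_1$ norm of the Laplacian does not control that of a
mixed second derivative; see Ornstein \cite{Orn} for a stronger statement. In the
construction below the mixed derivative separates the classes and the Laplacian
gives the size of the distortion. This accounts for a logarithmic factor. A further
factor $\sqrt k$ comes from distributing one of the two variables over $k$
coordinates of the label.

\begin{theorem}
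\label{low}
There is an absolute constant $C$ such that, for all $2\le R\le M$, there is a
family of at most $M$ nominal densities with $S\le R\Delta$ for which no aggregated
classifier tolerates the radius $C\Delta/\kappa(M,R)$.
\end{theorem}

\begin{proof}
The letters $c$ and $C$ denote positive absolute constants, which may change from
line to line. Let $k\ge3$, and let $q\ge q_0$ be an even integer, where $q_0$ is a
large absolute constant. Put $\delta=q^{-4}$ and $Q=q^{10}$. We construct $Q^{k+1}$
densities with
\begin{align}
\label{goal}
S\le C_0\sqrt k\,q^5\Delta,
\end{align}
$C_0$ being absolute, for which the radius $C\Delta/(\sqrt k\log q)$ is not
tolerated. The parameters are chosen at the end.

\emph{The densities.}
Fix a smooth function $\chi$ on $\R^2$, equal to $1$ for $|z|\le1/4$ and to $0$ for
$|z|\ge1/3$. Let $F$ be the $\Z^2$-periodic function given on $[-1/2,1/2]^2$ by
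\[
F(z)=\chi(z)\log(|z|^2+q^{-2}).
\]
Its partial derivatives of order $m=1,2,3$ are bounded by $Cq^m$, and by $C$ on the
part of the square where $|z|\ge1/4$. For $|z|\le1/4$,
\[
\partial_1^2F+\partial_2^2F=\frac{4q^{-2}}{(|z|^2+q^{-2})^2},\qquad
\partial_1\partial_2F=-\frac{4z_1z_2}{(|z|^2+q^{-2})^2}.
\]
In particular, $|\partial_1\partial_2F|\ge|z_1z_2|/|z|^4$ for $1/q\le|z|\le1/4$.
With integrals taken over a period,
\begin{align}
\label{F}
\int|\partial_1^2F+\partial_2^2F|\,dz\le C,\qquad
\int|\partial_1\partial_2F|\,dz\ge2\log(q/4).
\end{align}

The labels are the points $y=(y_0,\dots,y_k)$ of the discrete torus $\Z_Q^{k+1}$,
and $|\cdot|_Q$ denotes the cyclic distance from $0$ in $\Z_Q$. Let $\lambda$ be the
distribution of the feature vector $(i,z,\xi,w)$, where $i$ is uniform on
$\{0,\dots,k\}$ and, given $i$, the other components are independent:
$z$ is uniform on $[0,1]^2$, $\xi=(\xi_j)_{j\ne i}$ is uniform on the unit sphere of
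$\R^k$, and $w$ is uniform on $\Z_Q^{k+1}$. Define functions of the feature vector by
\begin{align*}
G_y&=F\Big(z_1+\delta y_i,\ z_2+\delta\sum_{j\ne i}\xi_j|y_j-w_j|_Q\Big),\\
U_y&=\sum_{j=0}^k(G_{y+\be_j}+G_{y-\be_j}-2G_y),\\
f^{(y)}&=1+\beta(G_{y+\be_i}-G_y).
\end{align*}
They are well defined because $\delta Q$ is an integer. One has
$|G_{y+\be_i}-G_y|\le C\delta q$ and $|U_y|\le C\delta q\sqrt k$. Take any
$0<\beta\le c/(\delta q\sqrt k)$, with $c$ so small that $|f^{(y)}-1|\le1/4$ and
$\beta|U_y|\le1/4$. The integral of $G_y$ over $z$ does not depend on $y$, so the
$f^{(y)}$ are densities. Their spread satisfies $S\le C\beta\delta q$.

\emph{The separation.}
Put $\psi(z)=F(z_1+\delta,z_2)-F(z)$ and
\[
\omega(s)=\int|\psi(z_1,z_2+s)-\psi(z)|\,dz,\qquad s_0=\delta/\sqrt k.
\]
By Taylor's formula and (\ref{F}),
\[
\omega(s_0)\ge\delta s_0\big(2\log(q/4)-C\delta q^3\big)\ge\delta s_0\log q.
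\]
The function $\omega$ is even and subadditive. If $T\ge s_0$ and $W$ is uniform on
$[-1,1]$, then averaging $\omega(s_0)\le\omega(s)+\omega(s-s_0)$ over $s\in[0,T]$
gives
\begin{align}
\label{om}
\EXP\,\omega(TW)\ge\omega(s_0)/3.
\end{align}

Let $y\ne y'$, say $y_\ell\ne y'_\ell$. The equality
$|y_\ell-w_\ell|_Q=|y'_\ell-w_\ell|_Q$ forces $2w_\ell=y_\ell+y'_\ell$ in $\Z_Q$.
Hence, with probability at least $\frac{k}{k+1}(1-2/Q)\ge1/2$, the integer vector
\[
\Gamma=\big(|y_j-w_j|_Q-|y'_j-w_j|_Q\big)_{j\ne i}
\]
is nonzero. Fix such $i$ and $w$. For given $\xi$,
\[
\int|f^{(y)}-f^{(y')}|\,dz
=\beta\int\big|\psi\big(z_1+\delta(y_i-y'_i),z_2+\delta(\xi,\Gamma)\big)-\psi(z)\big|\,dz.
\]
By the triangle inequality, the sum of these integrals for $\xi$ and $-\xi$ is at
least $\beta\omega(2\delta(\xi,\Gamma))$. The inner product $(\xi,\Gamma)$ is
distributed as $\|\Gamma\|_2\,\varrho W$, where $\varrho$ is the length of the
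projection of $\xi$ onto three coordinates and $W$ is independent of $\varrho$.
Indeed, a coordinate of a uniform point on the unit sphere of $\R^3$ is uniform on
$[-1,1]$. Since $\EXP\varrho^2=3/k$ and $\EXP\varrho^4=15/(k(k+2))$, the
Paley--Zygmund inequality gives $\PROB\{\varrho^2\ge1/k\}\ge4/15$. On this event
(\ref{om}) applies with $T=2\delta\|\Gamma\|_2\,\varrho$. Thus
\begin{align}
\label{D}
\Delta\ge c\beta\omega(s_0)\ge\frac{c\beta\delta^2\log q}{\sqrt k},
\end{align}
and (\ref{goal}) follows.

\emph{The distortions.}
As $Q$ is even, $|y_j-w_j|_Q$ changes by exactly $\pm1$ when $y_j$ does. Its second
difference $\sigma_j$ in $y_j$ equals $\pm2$ with probability $2/Q$, and $0$
otherwise. Since $\sum_{j\ne i}\xi_j^2=1$, Taylor's formula yields
\[
U_y=\delta^2(\partial_1^2F+\partial_2^2F)
+\delta\,\partial_2F\sum_{j\ne i}\xi_j\sigma_j+O(\delta^3q^3).
\]
The derivatives are evaluated at the point appearing in $G_y$, which is uniform
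modulo $\Z^2$. Given $i$, the sum $\sum_{j\ne i}\xi_j\sigma_j$ has second moment
$8/Q$. Therefore, by (\ref{F}),
\begin{align}
\label{U}
\EXP\{|U_y|\mid i\}\le C\big(\delta^2+\delta qQ^{-1/2}+\delta^3q^3\big)\le C\delta^2.
\end{align}
For each edge $\{y,y'\}$ of the torus, with $y'=y+\be_j$, put
\[
f^{(y,y')}=f^{(y)}+\frac\beta2U_{y'}\IND_{i=j},\qquad
f^{(y',y)}=f^{(y')}-\frac\beta2U_{y'}\IND_{i=j}.
\]
These are densities with values in $[1/2,3/2]$, because $U_{y'}$ has zero integral
over $z$. Write $y\sim y'$ for adjacent labels. By (\ref{U}) and (\ref{D}), for all
$y\sim y'$,
\[
\|f^{(y,y')}-f^{(y)}\|\le\frac{C\beta\delta^2}{k}\le\frac{C\Delta}{\sqrt k\log q}.
\]
Only the two edges in direction $i$ carry a distortion at a given feature vector,
so for every $y$,
\[
\sum_{y'\sim y}\big(f^{(y,y')}-f^{(y',y)}\big)
=\sum_{y'\sim y}\big(f^{(y)}-f^{(y')}\big)+\beta(U_{y+\be_i}-U_y)=0.
\]
Let $h_y$ be any utilities with finite expectations. They are $\lambda$-integrable,
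and the last identity implies
\[
\sum_y\sum_{y'\sim y}\int(h_y-h_{y'})f^{(y,y')}d\lambda=0.
\]
Choose a pair $y\sim y'$ whose integral is not positive. If $h_y=h_{y'}$ almost
everywhere, then one of the two labels is almost surely never selected. Otherwise
the set $A=\{h_y<h_{y'}\}$ has positive measure. Then, for arbitrarily small
$\eta>0$, the function $h_y-h_{y'}$ has negative mean under the density
\[
f=(1-\eta)f^{(y,y')}+\eta\,\IND_A/\lambda(A).
\]
By the law of large numbers, the error probability for class $y$ under $f$ tends to
one. In either case the radius $C\Delta/(\sqrt k\log q)$ is not tolerated.

\emph{The parameters.}
Two nominal densities have $S=2\Delta$ and admit no radius above $\Delta$. So we may
assume that $\kappa(M,R)$ exceeds a large constant. Then $R$ and $H=\log M$ are
large, because $\kappa(M,R)\le R\le M$. Let $q$ be the smallest even integer not
less than $\max\{q_0,(R^2/H)^{1/100}\}$, and put
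\[
k=\left\lfloor\min\left\{\frac{H}{10\log q}-1,\ \frac{R^2}{C_0^2q^{10}}\right\}\right\rfloor.
\]
Then $Q^{k+1}\le M$, and (\ref{goal}) gives $S\le R\Delta$. From $R\le M$ we get
$\log q\le H/45$, and also $q^{10}\le C\max\{1,R^2/H\}$. Hence $k\ge3$ and
$k\ge c\min\{R^2,H\}/\log q$. Consequently,
\[
k\log^2q\ge c\min\{R^2,H\}\log(2+R^2/H)\ge c\,\kappa(M,R)^2.\qedhere
\]
\end{proof}

The same densities show that Proposition \ref{chi} has the right order for $B=2$,
large $M$ and $1/M\le\Delta\le(\log M)^{-3}$. Take $f_0=1$ and $R=\Delta^{-1/3}$.
By (\ref{D}), the largest admissible $\beta$ gives a separation of at least
$c/(kq^5)\ge c/R^2\ge\Delta$, and a smaller $\beta$ makes it exactly $\Delta$. Since
$R\ge\log M$, one has $\kappa(M,R)^2\ge\frac13\log M\log(1/\Delta)$. Thus in this
range the worst-case radius of the best aggregated classifier is of the exact order
\[
\frac{\Delta}{\sqrt{\log M\,\log(1/\Delta)}}.
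\]
Theorem \ref{dens} remains valid for $R>M$, but we do not claim that it is optimal
there.

\begin{thebibliography}{9}

\bibitem{AGW}
H. Afser, L. Gy\"orfi and H. Walk.
Repeated observations for classification.
arXiv preprint, July 2023.

\bibitem{BM}
K. P. Bennett and O. L. Mangasarian.
Multicategory discrimination via linear programming.
{\em Optimization Methods and Software}, 3:27--39, 1994.

\bibitem{DGL}
L. Devroye, L. Gy\"orfi and G. Lugosi.
A note on robust hypothesis testing.
{\em IEEE Transactions on Information Theory}, 48:2111--2114, 2002.

\bibitem{Gop}
S. Gopi, G. Kamath, J. Kulkarni, A. Nikolov, Z. S. Wu and H. Zhang.
Locally private hypothesis selection.
In {\em Conference on Learning Theory}, 2020. arXiv:2002.09465.

\bibitem{GNS}
O. Gurel-Gurevich, A. Nachmias and S. Sachdeva.
A tight bound on localization of electrical flows.
Preprint, 2026.

\bibitem{GW}
L. Gy\"orfi and H. Walk.
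Strongly consistent detection for nonparametric hypotheses.
In {\em Measures of Complexity}, Springer, 2015.

\bibitem{Hub}
P. J. Huber.
A robust version of the probability ratio test.
{\em Annals of Mathematical Statistics}, 36:1753--1758, 1965.

\bibitem{Orn}
D. Ornstein.
A non-inequality for differential operators in the $L_1$ norm.
{\em Archive for Rational Mechanics and Analysis}, 11:40--49, 1962.

\bibitem{SRS}
A. Schild, S. Rao and N. Srivastava.
Localization of electrical flows.
In {\em ACM-SIAM Symposium on Discrete Algorithms}, 2018. arXiv:1708.01632.

\end{thebibliography}
\end{document}
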